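\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\operatorname{av}\!\left(#1\right)}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Model Vanishing Recovers the Number of Clusters\\ in K-Means and K-ARMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the K-Models algorithm, which includes K-Means and K-ARMA, when it is started from a random partition into too many clusters. Hoare, Matteson and Wells observed that the surplus models tend to vanish, and asked why. We prove that this effect recovers both the clusters and their number, with no penalty, seeding or merging rule. Consider $n$ series of length $T\gg\log n$ and $k$ starting clusters, where $k\log^3k=o(n)$. For almost every mixture of at least three Gaussian ARMA($p,q$) processes with $p+q\ge2$, we show that K-ARMA returns exactly the true clusters with probability tending to one if and only if $k\to\infty$ and $T\gg\log n\log k$. We then give the limiting probability of success in the critical window and for fixed $k$. The same laws hold for K-Means and for general smooth losses. We also show that the effect is lost with prototype initialization, and when $k\ge3n/\log n$.
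\end{abstract}

\section{Introduction}

Large collections of time series are often summarized by sorting them into a few groups and fitting one model to each group. A common way to do this is to alternate between fitting and reassigning, as in K-Means \cite{lloyd}. This has two familiar weaknesses: the number of groups must be supplied, and the iteration can stop at a poor local optimum. The usual remedies are a penalized criterion for the first and careful seeding for the second.

Hoare, Matteson and Wells \cite{hmw} formulated the alternation for general model classes under the name K-Models, and developed it for ARMA series. In their simulations, runs started from a random partition into too many clusters lost most of them, and often ended near the true number. They called this \emph{model vanishing} and left its mechanism as an open problem. The observation is puzzling, because splitting a cluster never increases the total loss. Nothing in the objective favors the true number of clusters.

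We show that model vanishing can remove both weaknesses at once. If the series are long enough, one assignment step takes a random partition into, say, $\sqrt n$ clusters to exactly the true partition. The reason is that all the starting models lie very close to the model fitted to the pooled data. Each series therefore chooses the one that happens to lie furthest along its own direction of steepest descent. Series from the same process share this direction and make the same choice. When there are many starting models, different directions lead to different choices. Every other model receives nothing.

Our main result, Theorem~\ref{thm:main}, determines when this picture is correct and gives the limiting probability of success. Theorem~\ref{thm:arma} verifies its hypotheses for almost every Gaussian ARMA mixture with $p+q\ge2$.

\subsection{A Motivating Example}\label{sec:example}

Mix three Gaussian AR(1) processes of unit variance in equal proportions, with coefficients $-1/2$, $0$ and $1/2$, and cluster them with AR(2) models. In the limit of long series the pooled fit is $(0,1/6)$. At this point the gradients of the three mean squared prediction errors are
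\[
\tfrac16(5,-1),\qquad \tfrac16(0,2),\qquad \tfrac16(-5,-1).
\]
They point in three well separated directions, and Theorem~\ref{thm:fixed} will show that the limiting probability of exact recovery is at least $1-3/k$. So if we start with $300$ clusters, then with limiting probability at least $0.99$ exactly $297$ of them vanish at once and the other three are correct. The number three is never given to the algorithm.

\subsection{Organization}

In Section~\ref{sec:alg} we specify the algorithm and relate our results to earlier work. In Section~\ref{sec:laws} we give the limit laws for general losses, and in Section~\ref{sec:arma} we apply them to K-ARMA. In Section~\ref{sec:fail} we describe settings in which the effect breaks down, and in Section~\ref{sec:disc} we discuss limitations. The longer proofs are in Appendices~\ref{app:proofs} and~\ref{app:arma}.

\section{K-Models from a Random Partition}\label{sec:alg}

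Let $X_1,\dots,X_n$ be i.i.d.\ draws from a mixture of $K\ge2$ laws with weights $\pi_j>0$. Write $z_i$ for the label of $X_i$, and call $C_j^*=\{i:z_i=j\}$ a \emph{class}. Models are indexed by $\beta$ in a compact set $B\subset\RR^d$, and the loss $L_i(\beta)=L(X_i,\beta)$ is $C^3$ near $B$. We write $\|F\|$ for the largest absolute value on $B$ of $F$ and its partial derivatives of order at most three.

We keep $K$, $d$, $B$ and the weights fixed and let $n\to\infty$. The series length $T$ and the starting number of clusters $k\ge2$ may depend on $n$. Except where we say otherwise,
\[
T/\log n\to\infty .
\]
``With high probability'' means with probability tending to one, over both the data and the starting partition.

\begin{algorithm}[ht]
\caption{K-Models with random partition initialization}\label{alg}
\DontPrintSemicolon
\KwData{$X_1,\dots,X_n$, a loss $L$, and a starting number of clusters $k$.}
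Put each series in one of $C_1,\dots,C_k$, independently and uniformly at random.\;
\Repeat{no series moves}{
Discard the empty clusters.\;
For each remaining cluster choose $\hat\beta_a\in\arg\min_{\beta\in B}\sum_{i\in C_a}L_i(\beta)$.\;
Assign each series $i$ to a cluster $a$ minimizing $L_i(\hat\beta_a)$. If its current cluster is a minimizer, it stays there.\;
}
\end{algorithm}

Algorithm~\ref{alg} terminates, because the total loss strictly decreases whenever a series moves. We call the starting clusters \emph{cells}, and we write $\hat K$ for the number of clusters returned. \emph{Exact recovery} means that the output is $\{C_1^*,\dots,C_K^*\}$. Our first condition says that long series reveal their class.

\begin{itemize}
\item[(A1)] There are $C^3$ functions $\ell_1,\dots,\ell_K$ with $\max_i\|L_i-\ell_{z_i}\|\to0$ in probability. The sets $\arg\min_B\ell_j$ are pairwise disjoint.
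\end{itemize}

Call a nonempty cluster \emph{pure} if it lies inside one class. The following lemma will let us read the final outcome from the first step.

\begin{lemma}\label{lem:absorb}
Under (A1), with high probability the following holds at every iteration. If each class contains a pure cluster before the iteration, then all clusters are pure after it, and any class that contained two or more pure clusters still does. If all clusters were already pure, then a class that formed a single cluster still does.
\end{lemma}

\begin{proof}
By compactness there is $\eps>0$ for which the sets $B_j=\{\beta\in B:\ell_j(\beta)\le\min_B\ell_j+4\eps\}$ are disjoint. Work on the event $\max_i\|L_i-\ell_{z_i}\|\le\eps$. A model fitted to a pure cluster of class $j$ has $\ell_j\le\min_B\ell_j+2\eps$. A series of class $j$ chooses a model whose loss is no larger than the loss of this one, so its choice lies in $B_j$. Hence no model is chosen by two classes, and no series chooses the model of a pure cluster of another class. This proves the first and last claims.

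Suppose that class $j$ contained two pure clusters and ends up in a single cluster. Then one of the two has moved entirely to one other model. Each of its members strictly prefers that model, which contradicts the optimality of its own fit.
\end{proof}

\subsection{Relationship to Earlier Guarantees}

The statistical guarantees for K-Means and its relatives in \cite{lz,gz} assume that $K$ is known and that the start is already close to the truth. A variant of the algorithm has been analyzed globally for two spherical Gaussians \cite{cdv}. In high dimension with high noise, almost every partition is a fixed point, so a random start achieves nothing \cite{led}. We work in the opposite regime.

The closest earlier idea is that of Dasgupta and Schulman \cite{ds}, adapted to K-Means in \cite{bml}. They start with too many centers, placed at data points, and then prune to a known $K$ by an explicit rule. Zhou, Xu, Fazel and Du \cite{zxfd} prove that over-parameterized gradient EM learns a well separated Gaussian mixture, using soft assignments and learned weights. For hard clustering with $k>K$, optimal or nearly optimal solutions are known to be essentially refinements of the true partition \cite{lszz,za}, and a further step is needed to find $K$. To our knowledge, no earlier result shows that the plain iteration finds $K$ by itself.

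It is known that a random partition puts all centers near the middle of the data \cite{he}. Assigning a vector to the Gaussian point with which it has the largest inner product is the rounding rule of Frieze and Jerrum \cite{fj}, and the collision exponent in \eqref{eq:collision} is the familiar one for that rule \cite{kkmo}. The scaling in Theorem~\ref{thm:main} is of H\"usler--Reiss type \cite{hr}, and each factor \eqref{eq:psi} has the form of the extremal concurrence probability of Dombry, Ribatet and Stoev \cite[Theorem 2]{drs}. Our contribution is to show that these objects govern the outcome of K-Models.

\section{Limit Laws for Model Vanishing}\label{sec:laws}

We use three further conditions.

\begin{itemize}
\item[(A2)] The pooled loss $\ell=\sum_j\pi_j\ell_j$ has a unique minimizer $\bar\beta$ on $B$. It is an interior point, the matrix $H=\nabla^2\ell(\bar\beta)$ is positive definite, and the \emph{scores} $g_j=\nabla\ell_j(\bar\beta)$ are nonzero.
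\item[(A3)] No score is a positive multiple of another.
\item[(A4)] There are positive definite matrices $V_j$ with the following property. For each deterministic sequence $b_n\to\bar\beta$ there are deterministic $c_{j,n}\to g_j$ such that the vectors
\[
\xi_i=\sqrt{T/(2\log n)}\,\bigl(\nabla L_i(b_n)-c_{z_i,n}\bigr)
\]
satisfy $\max_{i\in C_j^*}\ip{x}{\xi_i}\to\sqrt{x^\top V_jx}$ in probability, for all $x\in\RR^d$ and all $j$.
\end{itemize}

Condition (A4) says that the extreme gradients in class $j$ behave as they would in a Gaussian sample with covariance $V_j/T$. Define
\[
\Sigma=\sum_j\pi_jg_jg_j^\top,\qquad Q=\Sigma^{1/2}H^{-1},\qquad u_j=\frac{Qg_j}{|Qg_j|}.
\]
Let $G$ be the span of the scores, which is also the range of $Q$. If $x\in G$ and $Qx=0$, then $H^{-1}x\perp G$, so $x^\top H^{-1}x=0$ and $x=0$. Thus the $u_j$ are well defined, and they are distinct exactly when (A3) holds.

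The next lemma, proved in Appendix~\ref{app:proofs}, describes the first assignment step.

\begin{lemma}\label{lem:linear}
Assume (A1), (A2) and $k\log^3k=o(n)$. Put $m=n/k$, and let $\hat\beta_a$ be the model fitted to cell $a$. There are deterministic $b_n\to\bar\beta$ and $Q_n\to Q$, and independent $N(0,I_d)$ vectors $Z_1,\dots,Z_k$ on an enlarged probability space, such that the vectors $v_i=Q_n\nabla L_i(b_n)$ satisfy $\max_i|v_i-Qg_{z_i}|=o_P(1)$ and
\[
\max_{i,a}\Bigl|\sqrt m\,\bigl(L_i(b_n)-L_i(\hat\beta_a)\bigr)-\ip{v_i}{Z_a}\Bigr|=o_P\bigl((\log k)^{-1/2}\bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:fixed}
Assume (A1) and (A2), fix $k$, and let $I_j=\arg\max_a\ip{u_j}{Z_a}$. The number of models surviving the first assignment converges in distribution to $\#\{I_1,\dots,I_K\}$. The probability of exact recovery converges to $p_k=P(I_1,\dots,I_K\text{ are distinct})$, and
\begin{equation}\label{eq:collision}
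1-p_k\le\sum_{j<l}k^{-(1-\rho_{jl})/(1+\rho_{jl})},\qquad \rho_{jl}=\max\{\ip{u_j}{u_l},0\}.
\end{equation}
Moreover $p_k=1$ if $K=2$, $p_k<1$ if $K\ge3$, and $p_k=0$ if (A3) fails.
\end{theorem}

\begin{proof}
The gap between the two largest values of $\ip{u_j}{Z_a}$ has a fixed law and is almost surely positive. By Lemma~\ref{lem:linear}, with high probability every series of class $j$ chooses cell $I_j$. If the $I_j$ are distinct, this is the true partition, and it is a fixed point by Lemma~\ref{lem:absorb}. Otherwise fewer than $K$ clusters remain, and their number cannot increase.

Put $\rho=\ip{u_j}{u_l}$. The vectors $N=(\ip{u_j}{Z_a})_a$ and $N'=(\ip{u_l}{Z_a})_a$ are standard Gaussian in $\RR^k$ with coordinatewise correlation $\rho$. For $\rho\ge0$, Gaussian hypercontractivity \cite[Section 11.1]{od} gives $P(N\in A,N'\in A)\le P(N\in A)^{2/(1+\rho)}$ for every Borel set $A$. Take for $A$ the set where the first coordinate is largest. Then $P(I_j=I_l)\le k\cdot k^{-2/(1+\rho)}$. For $\rho<0$, note that $P(I_j=I_l=1)$ is an orthant probability for the differences $N_1-N_a$ and $N'_1-N'_b$. Their cross-covariances $\rho(1+\mathbf 1_{a=b})$ increase with $\rho$, so by Slepian's inequality the probability is at most its value at $\rho=0$. This proves \eqref{eq:collision}.

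If $K=2$, then $\sum_j\pi_jg_j=0$ gives $u_1=-u_2$, so $I_1\ne I_2$. If $K\ge3$, some pair has $u_j+u_l\neq0$. Then $I_j=I_l=1$ whenever $Z_1$ is near $u_j+u_l$ and the other $Z_a$ are near $0$, which has positive probability. Finally, $u_j=u_l$ forces $I_j=I_l$.
\end{proof}

A large $k$ therefore protects against merging classes. It also shrinks the lead of the best cell, so that noise may split a class. To describe the balance, put
\[
P_j=I_d-u_ju_j^\top,\qquad W_j=\frac{P_jQV_jQ^\top P_j}{|Qg_j|^2},
\]
and, for independent $Y,Y'\sim N(0,I_d)$ and $0\le\lambda<\infty$,
\begin{equation}\label{eq:psi}
\psi_j(\lambda)=E\left[\frac{1}{E\bigl[\exp\bigl(2\sqrt\lambda\,|W_j^{1/2}(Y'-Y)|\bigr)\bigm|Y\bigr]}\right].
\end{equation}
Clearly $\psi_j(0)=1$. The rank of $W_j$ is $\dim G-1$. If $K\ge3$, then (A3) forces $\dim G\ge2$, so $\psi_j$ is continuous and strictly decreasing with limit $\psi_j(\infty)=0$.

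\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $k\to\infty$ with $k\log^3k=o(n)$, and suppose that
\[
\lambda_n=\frac{\log n\,\log k}{T}\to\lambda\in[0,\infty].
\]
If $\lambda=\infty$, assume also $K\ge3$. Then with high probability every output cluster is pure, and for each $J\subseteq\{1,\dots,K\}$,
\[
P\bigl(C_j^*\text{ is an output cluster for all }j\in J\bigr)\to\prod_{j\in J}\psi_j(\lambda).
\]
In particular, $P(\hat K=K)$ and the probability of exact recovery both converge to $\prod_{j=1}^K\psi_j(\lambda)$. Outside an event of vanishing probability, exact recovery occurs at the first assignment or never. If $\lambda<\infty$, then $\hat K=O_P(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The main difficulty is that a single stray series splits its class permanently, by Lemma~\ref{lem:absorb}. So the most extreme of the $n$ series has to be compared with the most extreme of the $k$ cells, and the two are dependent.

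\begin{corollary}\label{cor:iff}
Assume (A1)--(A4), $K\ge3$ and $k\log^3k=o(n)$. The probability of exact recovery tends to one if and only if
\[
k\to\infty\qquad\text{and}\qquad\frac{T}{\log n\,\log k}\to\infty .
\]
The choice $k=\lfloor\min\{\sqrt n,\,T/\log n\}\rfloor$ satisfies these conditions whenever $T/\log n\to\infty$.
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which either $k$ is constant, or $k\to\infty$ and $\lambda_n$ converges in $[0,\infty]$. By Theorems~\ref{thm:fixed} and~\ref{thm:main}, the limiting probability is one exactly in the second case with $\lambda=0$. For the stated $k$ we have $\lambda_n\le(\log k)/k\to0$.
\end{proof}

\subsection{A K-Means Example}

Let $L(X,\beta)=|X-\beta|^2$, and let class $j$ have law $N(\mu_j,\Lambda_j/T)$ with $\Lambda_j$ positive definite. Take for $B$ a ball with the $\mu_j$ in its interior. With high probability it contains all the data, so Algorithm~\ref{alg} is ordinary K-Means. Here $\bar\beta=\sum_j\pi_j\mu_j$, $H=2I_d$, $g_j=2(\bar\beta-\mu_j)$ and $V_j=4\Lambda_j$. The convergence in (A1) and (A4) is the usual asymptotics of Gaussian maxima. The remaining conditions say only that the $\mu_j$ lie on distinct open rays from the grand mean.

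For instance, let the $\mu_j$ be the vertices of a regular simplex, with equal weights. Then $\ip{u_j}{u_l}<0$, and the limiting failure probability is at most $K(K-1)/(2k)$. More generally, \eqref{eq:collision} shows that polynomially many cells in $K$ suffice whenever the angles between the $u_j$ are bounded below.

\section{K-ARMA(\textit{p,q}) Models}\label{sec:arma}

Let $d=p+q\ge1$. Identify $\beta\in\RR^d$ with the polynomials $\phi(z)=1-\sum_{r=1}^p\phi_rz^r$ and $\theta(z)=1+\sum_{r=1}^q\theta_rz^r$. Let $\Omega$ be the set of $\beta$ for which $\theta$ has no zeros in the closed unit disc. As in \cite{hmw}, we use the conditional sum of squares $L(X,\beta)=T^{-1}\sum_{t=1}^Te_t^2$, where $e_t=0$ for $t\le\max(p,q)$ and otherwise
\[
e_t=X_t-\sum_{r=1}^p\phi_rX_{t-r}-\sum_{r=1}^q\theta_re_{t-r}.
\]
Class $j$ is a centered stationary Gaussian ARMA($p,q$) process with innovation variance $\sigma_j^2$ and causal, invertible parameter $\beta_j=(\phi^{(j)},\theta^{(j)})$. Write $\operatorname{av}$ for the average over the circle $z=e^{i\omega}$, and put
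\begin{equation}\label{eq:arma}
f_j=\sigma_j^2\left|\frac{\theta^{(j)}}{\phi^{(j)}}\right|^2,\quad w_\beta=\left|\frac\phi\theta\right|^2,\quad \ell_j(\beta)=\av{f_jw_\beta},\quad V_j=2\av{f_j^2\,\nabla w_{\bar\beta}\nabla w_{\bar\beta}^\top}.
\end{equation}

\begin{theorem}\label{thm:arma}
Fix $p$, $q$, $K$ and the weights. For Lebesgue-almost every $(\beta_j,\sigma_j^2)_{j\le K}$, the pooled loss has a unique minimizer $\bar\beta$ on $\Omega$, and (A1), (A2) and (A4) hold for every compact $B\subset\Omega$ containing $\beta_1,\dots,\beta_K$ and a neighborhood of $\bar\beta$. If $p+q\ge2$ or $K=2$, then (A3) holds as well.
\end{theorem}

The proof is in Appendix~\ref{app:arma}. It takes some work because the pooled loss need not be convex, and the pooled spectrum is usually not ARMA($p,q$). The classical uniqueness theorem for a correctly specified model \cite{as} therefore does not apply.

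For $p+q\ge2$, Theorem~\ref{thm:main} and Corollary~\ref{cor:iff} thus describe K-ARMA for almost every mixture. By differencing, they also cover ARIMA series with a known order of integration. The restriction $p+q\ge2$ is necessary when $K\ge3$. If $d=1$, then $u_j=\pm1$, so for every fixed $k$ only two models survive the first step, with high probability.

The example of Section~\ref{sec:example} can be checked directly. Appendix~\ref{app:conc} does not use genericity, the pooled loss is quadratic with $H=2I_2$, and $\Sigma=\operatorname{diag}(50,6)/108$. The three products $g_j^\top\Sigma g_l$ with $j<l$ are negative, so \eqref{eq:collision} gives $1-p_k\le3/k$.

Finally, no method achieves exact recovery when $T=o(\log n)$, even with all parameters known. The class covariance matrices have eigenvalues bounded away from $0$ and $\infty$, so the Kullback--Leibler divergences between classes are at most $CT$. By the Bretagnolle--Huber inequality, the Bayes error for one label is at least $ce^{-CT}$. Since the pairs $(z_i,X_i)$ are independent, the partition is recovered with probability at most $K!\,(1-ce^{-CT})^n\to0$. Hence the requirement $T/\log n\to\infty$ in Corollary~\ref{cor:iff} is optimal up to a factor that diverges arbitrarily slowly.

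\section{Small Cells and Overlapping Classes}\label{sec:fail}

The simulations in \cite{hmw} show little vanishing under prototype initialization. We model this by starting from $k$ singleton clusters, chosen independently of the data, with the other series unassigned. The next result explains the contrast. It also shows that our range of $k$ cannot be enlarged by more than a factor of order $\log^2n$.

\begin{proposition}\label{prop:small}
Assume (A1). Use either prototype initialization with $k\to\infty$, or a random partition with $k\ge3n/\log n$. Then $\hat K\ge2K$ with high probability.
\end{proposition}

\begin{proof}
In the second case the number of singleton cells has mean $n(1-1/k)^{n-1}\ge n^{2/3-o(1)}$. Moving one series changes it by at most two, so its variance is at most $2n$ by the Efron--Stein inequality. In both cases, then, the number of singletons tends to infinity in probability. Their labels are i.i.d., so with high probability each class contains two of them. Now iterate Lemma~\ref{lem:absorb}, whose proof allows unassigned series.
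\end{proof}

Models also vanish when the noise does not shrink, but the number surviving the first step then says nothing about $K$.

\begin{proposition}\label{prop:hull}
Run K-Means from a random partition, with $k$ fixed, on i.i.d.\ points from a fixed law on $\RR^d$, $d\ge3$, with finite variance and a bounded positive density. The number of clusters surviving the first assignment converges in distribution to the number of vertices of the convex hull of $k$ independent $N(0,I_d)$ points.
\end{proposition}

\begin{proof}
Take the mean to be zero and put $m=n/k$. The vectors $Y_a=\sqrt m\,\hat\beta_a$ converge in law to i.i.d.\ nondegenerate Gaussians, and $X_i$ chooses a maximizer of $\ip{X_i}{Y_a}-|Y_a|^2/(2\sqrt m)$. Almost surely each limit point is a vertex or an interior point of the hull. So for small $c>0$ and large $n$, with probability arbitrarily close to one, each $Y_a$ is of one of two types.

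For a vertex, the unit ball contains a ball of radius $c$ on which $\ip{x}{Y_a-Y_b}\ge c$ for all $b\ne a$. With high probability every such ball contains a data point, so cell $a$ survives. For an interior point, $\max_b\ip{x}{Y_b-Y_a}\ge c|x|$ for all $x$, so $X_i$ can choose $a$ only if $|X_i|=O_P(n^{-1/2})$. But $P(\min_i|X_i|\le Mn^{-1/2})=O(n^{1-d/2})\to0$ for each $M$. The result follows because the number of vertices is affinely invariant.
\end{proof}

\section{Discussion}\label{sec:disc}

We showed that K-Models, started from a random partition into many clusters, selects the true clusters and their number, and we found the series length at which this happens. This answers the question raised in \cite{hmw} for squared error loss and long series. Several questions remain.

\begin{itemize}
\item Our results are asymptotic, with $K$ and $d$ fixed. The experiments in \cite{hmw} use as few as five series per cell, and we do not claim to reproduce their numerical values.
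\item We assume that each fit is a global minimizer, as does the convergence theorem in \cite{hmw}. When $q>0$, a local fitting routine need not achieve this.
\item The least absolute deviations loss is not smooth and is not covered.
\item We do not treat $T$ of order $\log n$, or $k$ between $n/\log^3n$ and $3n/\log n$.
\item A run that only splits classes has total loss no larger than that of the true partition. So choosing among restarts by loss works against model vanishing, and a better rule would be useful.
\end{itemize}

\appendix

\section{Additional Proofs}\label{app:proofs}

\subsection{The First Assignment Step}

We use Zaitsev's coupling in the form given in \cite[(1.1)]{bm}. Let $S$ be a sum of independent centered vectors in $\RR^d$, each of norm at most $M$. For each $x>0$ there is, on a rich enough probability space, a centered Gaussian vector $N$ with the covariance of $S$ such that
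\begin{equation}\label{eq:zaitsev}
P(|S-N|>x)\le C_1d^2\exp\bigl(-C_2x/(d^2M)\bigr),
\end{equation}
where $C_1,C_2>0$ are universal.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Choose $\eps_n\to0$ so that $\max_i\|L_i-\ell_{z_i}\|\le\eps_n$ with high probability. Replace $L_i$ by $\ell_{z_i}$ whenever it violates this bound. With high probability nothing changes, and the pairs $(z_i,L_i)$ remain i.i.d.

By (A2) there is a ball $U\subset B$ around $\bar\beta$ with the following property. Every $F$ with $\|F-\ell\|$ small enough is strongly convex on $U$, with a uniform constant, and has its unique minimizer over $B$ in the interior of $U$. Let $b_n$ minimize $EL_1$. Then $b_n\to\bar\beta$ and $H_n=\nabla^2EL_1(b_n)\to H$. The vectors $s_i=\nabla L_i(b_n)$ are i.i.d., centered and bounded, and $\max_i|s_i-g_{z_i}|\to0$. Their covariance $\Sigma_n$ therefore tends to $\Sigma$. Set $Q_n=\Sigma_n^{1/2}H_n^{-1}$. Then $Q_n\to Q$, which gives the first claim.

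Let $\delta=\sqrt{(\log k)/m}$. By Bernstein's inequality the cell sizes satisfy $m_a=m(1+O_P(\delta))$. Here and below, error terms are uniform in $a$ and $i$. Condition on the partition, and let $\bar L_a$ be the average loss in cell $a$. By Hoeffding's inequality and a union bound over the cells, the class proportions in cell $a$ are $\pi_j+O_P(\delta)$, and
\[
\nabla\bar L_a(b_n)=O_P(\delta),\qquad\nabla^2\bar L_a(b_n)=H_n+O_P(\delta).
\]
In particular $\|\bar L_a-\ell\|=o_P(1)$, so strong convexity gives $|\hat\beta_a-b_n|=O_P(\delta)$. Put $S_a=\sum_{i\in C_a}s_i$. Expanding $\nabla\bar L_a(\hat\beta_a)=0$ and then $L_i$ around $b_n$, we get
\[
\hat\beta_a-b_n=-H_n^{-1}\frac{S_a}{m_a}+O_P(\delta^2),\qquad L_i(b_n)-L_i(\hat\beta_a)=s_i^\top H_n^{-1}\frac{S_a}{m_a}+O_P(\delta^2).
\]
Since $\log^3k=o(m)$, we can choose $x_n$ with $\log k\ll x_n\ll\sqrt{m/\log k}$. Given the partition, the $S_a$ are independent. Apply \eqref{eq:zaitsev} independently in each cell. This gives independent standard Gaussian vectors $Z_a$ such that
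\[
\max_a\bigl|S_a-\sqrt{m_a}\,\Sigma_n^{1/2}Z_a\bigr|\le x_n
\]
with probability at least $1-Cke^{-cx_n}\to1$. If $\Sigma_n$ is singular, we complete $Z_a$ with independent coordinates. As $\max_a|Z_a|=O_P(\sqrt{\log k})$, the error in the lemma is
\[
O_P\bigl(\sqrt m\,\delta^2+\delta\sqrt{\log k}+x_n/\sqrt m\bigr)=o_P\bigl((\log k)^{-1/2}\bigr).\qedhere
\]
\end{proof}

\subsection{The Leading Cells}

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $\tau$ by $k\bar\Phi(\tau)=1$, and put $\kappa=k\varphi(\tau)$. As $k\to\infty$, both are asymptotic to $\sqrt{2\log k}$, and for every real $h$,
\begin{equation}\label{eq:tail}
\frac k\kappa\varphi\Bigl(\tau+\frac h\kappa\Bigr)\to e^{-h},\qquad k\bar\Phi\Bigl(\tau+\frac h\kappa\Bigr)\to e^{-h},\qquad k\bar\Phi\Bigl(\tau+\frac h\kappa\Bigr)\le e^{-h}.
\end{equation}
The inequality holds because $\log\bar\Phi$ is concave with slope $-\kappa$ at $\tau$.

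Let $u_{j,n}$ be deterministic unit vectors converging to the distinct vectors $u_j$. Choose orthogonal matrices $R_{j,n}\to I_d$ with $R_{j,n}u_{j,n}=u_j$, and use the coordinates
\[
h_j(x)=\kappa\bigl(\ip{u_{j,n}}{x}-\tau\bigr),\qquad y_j(x)=P_jR_{j,n}x .
\]
For a standard Gaussian $Z$, the vector $y_j(Z)$ is standard Gaussian on $u_j^\perp$ and is independent of $h_j(Z)$. Let $Y_j,Y_j'$ be independent with this law.

Take continuous functions $F_j$ with $0\le F_j(y)\le C(1+|y|)$. Let $\mathcal E(F)$ be the event that there are distinct indices $I_1,\dots,I_K$ with
\[
h_j(Z_{I_j})-h_j(Z_a)>F_j\bigl(y_j(Z_a)-y_j(Z_{I_j})\bigr)\qquad\text{for all $j$ and all }a\ne I_j .
\]

\begin{lemma}\label{lem:lead}
Put $M_j(y)=E\exp F_j(Y_j'-y)$. As $k\to\infty$, $P(\mathcal E(F))\to\prod_jE[1/M_j(Y_j)]$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\RR^d$. Given points $x_1,\dots,x_K$, write $h_j^0=h_j(x_j)$, $y_j^0=y_j(x_j)$ and
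\[
D_j=\bigl\{x:h_j(x)\ge h_j^0-F_j(y_j(x)-y_j^0)\bigr\}.
\]
Since $F_j\ge0$, the indices $I_j$ are unique. Hence
\[
P(\mathcal E(F))=\frac{k!}{(k-K)!}\int\mathbf 1\{x_l\notin D_j\text{ for all }l\ne j\}\Bigl(1-\gamma\Bigl(\bigcup_jD_j\Bigr)\Bigr)^{k-K}\prod_j\gamma(dx_j).
\]
Change variables to $(h_j^0,y_j^0)$. We regard the right side, including its prefactor, as an integral against Lebesgue measure in each $h_j^0$ and the law of $Y_j$ in each $y_j^0$. Fix these coordinates. We find the limit of the integrand in three steps.

First, for $l\ne j$ we have $h_j(x_l)=\kappa\tau(\ip{u_j}{u_l}-1+o(1))$, which is negative and of order $\log k$. The term involving $F_j$ is $O(\sqrt{\log k})$. So the indicator is eventually one.

Second, \eqref{eq:tail} and dominated convergence give $k\gamma(D_j)\to e^{-h_j^0}M_j(y_j^0)$.

Third, $k\gamma(D_j\cap D_l)\to0$ for $l\ne j$. Indeed, by \eqref{eq:tail},
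\[
k\gamma\bigl(D_j\cap\{|y_j|>r\}\bigr)\le e^{-h_j^0}E\bigl[e^{F_j(Y_j'-y_j^0)};\,|Y_j'|>r\bigr],
\]
which is small for large $r$, uniformly in $k$. For fixed $r$, the points of $D_j\cap\{|y_j|\le r\}$ satisfy $x/|x|=u_j+o(1)$ uniformly. So these sets are eventually disjoint for different $j$.

The integrand therefore converges to $\prod_je^{-h_j^0}\exp\bigl(-e^{-h_j^0}M_j(y_j^0)\bigr)$, whose integral is the claimed limit. When $F=0$ this limit is one and the integrals are at most one, so Fatou's lemma shows that they converge. The integrand for $F=0$ dominates the integrand for general $F$. The generalized dominated convergence theorem finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Classes do not merge.} We have $\max_a|Z_a|\le(1+o_P(1))\tau$ and $\max_a\ip{u_j}{Z_a}\ge(1-o_P(1))\tau$. By Lemma~\ref{lem:linear}, every cell $a$ chosen by a series of class $j$ has $\ip{u_j}{Z_a}\ge(1-o_P(1))\tau$. It follows that $Z_a/\tau=u_j+o_P(1)$, uniformly over these cells. Since the $u_j$ are distinct, with high probability all clusters are pure after the first assignment.

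By Lemma~\ref{lem:absorb} they remain pure, and $C_j^*$ is an output cluster exactly when all its members chose the same cell. Let $\mathcal A$ be the event that this happens for every $j\in J$. It remains to find the limit of $P(\mathcal A)$.

\medskip
\emph{The spread of a class.} Take $c_{j,n}$ from (A4), for the sequence $b_n$ of Lemma~\ref{lem:linear}, and set $u_{j,n}=Q_nc_{j,n}/|Q_nc_{j,n}|$. For $i\in C_j^*$ put $\alpha_i=\ip{v_i}{u_{j,n}}$. Then $\alpha_i=|Qg_j|+o_P(1)$ uniformly. Define
\[
t_i=\frac{\kappa\,y_j(v_i)}{\alpha_i}=\frac{\kappa}{\alpha_i}\sqrt{\frac{2\log n}{T}}\;P_jR_{j,n}Q_n\xi_i ,
\]
where the second equality uses $y_j(Q_nc_{j,n})=0$. For every $x$ we have
\[
\kappa\bigl(\ip{v_i}{x}/\alpha_i-\tau\bigr)=h_j(x)+\ip{t_i}{y_j(x)} .
\]
By Lemma~\ref{lem:linear}, there is therefore a common $r_n=o_P(1)$ such that
\begin{equation}\label{eq:choice}
\text{each }i\in C_j^*\text{ chooses a cell maximizing }h_j(Z_a)+\ip{t_i}{y_j(Z_a)}\text{ to within }r_n .
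\end{equation}
Let $\Delta_j(y)=\max_{i\in C_j^*}\ip{t_i}{y}$. Applying (A4) to the signed coordinate vectors gives $\max_i|\xi_i|=O_P(1)$. By a finite net argument, the convergence in (A4) is then uniform on the unit sphere, where its limit is positive. Also $\kappa\sqrt{2\log n/T}\sim2\sqrt{\lambda_n}$. Thus with high probability, uniformly in $y\in u_j^\perp$,
\begin{equation}\label{eq:support}
\Delta_j(y)\ge0,\qquad\frac{\Delta_j(y)}{2\sqrt{\lambda_n}}=|W_j^{1/2}y|+o_P(1)|y| .
\end{equation}
The limit is deterministic. We can therefore bound $\mathcal A$ by events involving only the $Z_a$, and the dependence between the $Z_a$ and the data plays no role.

\medskip
\emph{Lower bound.} Let $\lambda<\infty$ and $\eps>0$. Take $F_j(y)=2\sqrt\lambda|W_j^{1/2}y|+\eps(1+|y|)$ for $j\in J$, and $F_j=0$ otherwise. Suppose that $\mathcal E(F)$ occurs. By \eqref{eq:support}, outside an event of vanishing probability, cell $I_j$ beats every other cell by more than $\eps$ in \eqref{eq:choice}, for all $j\in J$ and $i\in C_j^*$. So $P(\mathcal A)\ge P(\mathcal E(F))-o(1)$. Apply Lemma~\ref{lem:lead} and let $\eps\downarrow0$ to get $\liminf P(\mathcal A)\ge\prod_{j\in J}\psi_j(\lambda)$.

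\medskip
\emph{Upper bound.} With all $F_j$ equal to a constant $\eps$, the limit in Lemma~\ref{lem:lead} is $e^{-K\eps}$. Letting $\eps\downarrow0$, we see that with high probability the maximizers $I_j$ of $h_j(Z_a)$ are distinct, and each leads by more than $r_n$.

Suppose that all of class $j$ chooses one cell $b$. By \eqref{eq:choice} and \eqref{eq:support},
\[
h_j(Z_b)-h_j(Z_a)\ge\Delta_j\bigl(y_j(Z_a)-y_j(Z_b)\bigr)-r_n\ge-r_n\qquad\text{for all }a .
\]
This forces $b=I_j$. Now fix $\eps>0$ and a finite $\mu\le\lambda$. Take
\[
F_j(y)=\max\bigl\{0,\;2\sqrt\mu\,|W_j^{1/2}y|-\eps(1+|y|)\bigr\}
\]
for $j\in J$, and $F_j=0$ otherwise. The preceding inequality and \eqref{eq:support} show that $\mathcal A$ implies $\mathcal E(F)$, outside an event of vanishing probability. Apply Lemma~\ref{lem:lead}, let $\eps\downarrow0$, and then let $\mu\uparrow\lambda$. This gives $\limsup P(\mathcal A)\le\prod_{j\in J}\psi_j(\lambda)$, including when $\lambda=\infty$.

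\medskip
\emph{The number of clusters.} Since the output is pure, $\hat K=K$ is equivalent to exact recovery. If $\lambda<\infty$, then \eqref{eq:support} gives a constant $C$ with $\max_i|t_i|\le C$ with high probability. Any cell $a$ chosen by class $j$ then satisfies
\[
h_j(Z_a)+C|y_j(Z_a)|\ge h_j(Z_{I_j})-C|y_j(Z_{I_j})|-r_n .
\]
The right side is $O_P(1)$, by \eqref{eq:tail} and the independence of the two coordinates. By \eqref{eq:tail} again, the expected number of cells whose left side exceeds $-r$ is at most $e^rEe^{C|Y_j|}$. Hence $\hat K=O_P(1)$. \qed

\section{Proof of Theorem~\ref{thm:arma}}\label{app:arma}

\subsection{Concentration of the Losses}\label{app:conc}

We first prove the convergence statements in (A1) and (A4), with the limits given in \eqref{eq:arma}. Let $S$ be the $T\times T$ lower shift, and let $\Pi$ set the first $\max(p,q)$ coordinates to zero. The residual vector is $A_\beta X$, where $A_\beta=\theta(S)^{-1}\Pi\phi(S)$. So
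\[
L(X,\beta)=T^{-1}X^\top A_\beta^\top A_\beta X .
\]
Choose a bounded complex neighborhood $U$ of $B$ on which $|\theta(z)|\ge c>0$ for $|z|\le1$. The formula extends $L$ holomorphically to $U$. The norm of a Toeplitz matrix is at most the supremum of its symbol. Hence $A_\beta$ and its derivatives in $\beta$ are bounded uniformly in $T$ and $\beta\in U$, and so is the class covariance matrix $\Gamma_j$, whose symbol is $f_j$.

We use the classical trace theorem \cite{gs}: for a fixed product of $T\times T$ Toeplitz matrices with continuous symbols, $T^{-1}$ times the trace converges to the average of the product of the symbols. Inserting factors $\Pi$ changes such a trace by $O(1)$. Writing $E_j$ for expectation in class $j$, we get $E_jL\to\ell_j$ at each point of $U$, where $\ell_j$ is extended holomorphically. Vitali's theorem then gives $\|E_jL-\ell_j\|\to0$.

For each $\beta\in U$, the real and imaginary parts of $L-E_jL$ each have the form $T^{-1}\sum_{t\le T}a_t(N_t^2-1)$, with independent standard normal $N_t$ and $|a_t|\le C$. By Bernstein's inequality their $L^r$ norms are at most $C(\sqrt{r/T}+r/T)$ for $r\ge1$. Cauchy's estimates give $\|L-E_jL\|\le C\int_U|L-E_jL|$, so by Minkowski's inequality the same bound holds for $\|L-E_jL\|$. Taking $r=\log n$ in Markov's inequality gives
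\[
\max_i\|L_i-E_{z_i}L\|=O_P\bigl(\sqrt{(\log n)/T}\bigr),
\]
which proves the convergence in (A1).

For (A4), take $c_{j,n}=E_j\nabla L(b_n)$. Then $\ip{x}{\nabla L(b_n)-c_{j,n}}$ has the same form as above. The $a_t$ are now the eigenvalues of $\Gamma_j^{1/2}\,\partial_x(A_\beta^\top A_\beta)\,\Gamma_j^{1/2}$ at $\beta=b_n$. They are bounded, and the trace theorem gives $2T^{-1}\sum_ta_t^2\to v=x^\top V_jx$. We show below that $v>0$ for $x\ne0$. For small $s$,
\[
\log E\exp\Bigl(s\sum_ta_t(N_t^2-1)\Bigr)=s^2\sum_ta_t^2+O(T|s|^3).
\]
Fix a real $\nu$ and put $s=\nu\sqrt{(\log n)/(2T)}$. This gives
\[
\frac1{\log n}\log E_j\exp\bigl(\nu\log n\,\ip{x}{\xi_i}\bigr)\to\frac{\nu^2v}{4}.
\]
By the G\"artner--Ellis theorem, $P(\ip{x}{\xi_i}>y\mid z_i=j)=n^{-y^2/v+o(1)}$ for every $y>0$. Given the labels, class $j$ consists of $\pi_jn(1+o_P(1))$ independent series. So the maximum over the class tends to $\sqrt v$ in probability.

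\subsection{The Pooled Fit}

The outline of this argument is that of generic uniqueness in rational approximation \cite{bar}. Write $\eta_j=(\beta_j,\sigma_j^2)$, $\eta=(\eta_1,\dots,\eta_K)$ and $f=\sum_j\pi_jf_j$, so that $\ell(\beta)=\av{fw_\beta}$. After removing a closed null set of $\eta$, we may assume the following. The $\beta_j$ are distinct, the polynomials $\phi^{(j)}$ and $\theta^{(j)}$ are coprime of degrees exactly $p$ and $q$, and the $\phi^{(j)}$ are pairwise coprime.

Let $\chi_\beta=\phi/\theta$. Then $\ell_j(\beta)=\sigma_j^2\av{|\chi_\beta/\chi_{\beta_j}|^2}$. The ratio is holomorphic on the closed disc and equals one at the origin. By Parseval's identity, $\ell_j$ is minimized exactly where $\chi_\beta=\chi_{\beta_j}$. These sets are disjoint, which completes (A1).

\medskip
\emph{Perturbing one class.} Let $\mathcal P_r$ be the real polynomials in $\cos\omega$ of degree at most $r$. Write $f_j=N_j/D_j$, with $N_j=\sigma_j^2|\theta^{(j)}|^2\in\mathcal P_q$ and $D_j=|\phi^{(j)}|^2\in\mathcal P_p$. The map $\zeta\mapsto(\zeta+1/\zeta)/2$ is injective outside the unit disc. So $N_j$ and $D_j$ are coprime, and the $D_j$ are pairwise coprime.

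Let $P$ be a real polynomial of degree at most $r$ with no zeros in the closed disc. The differential $\dot P\mapsto2\operatorname{Re}(\bar P\dot P)$ of $P\mapsto|P|^2$ is injective. Indeed, if it vanishes, then $\dot P/P$ is an imaginary constant that is real at the origin. By counting dimensions, it maps onto $\mathcal P_r$. Scale factors can be absorbed in $\sigma_j^2$, so the directional derivatives of $f_j$ with respect to $\eta_j$ are all the functions
\[
\frac{\dot ND_j-N_j\dot D}{D_j^2},\qquad\dot N\in\mathcal P_q,\ \dot D\in\mathcal P_p .
\]
By coprimality, the numerator vanishes only when $(\dot N,\dot D)$ is a scalar multiple of $(N_j,D_j)$. Counting dimensions again, the numerators fill $\mathcal P_{p+q}$. This has the following consequence.

\begin{itemize}
\item[($*$)] Let $R$ be an element $P$ of $\mathcal P_{p+q}$ divided by a positive continuous function. If $\av{R\,\nabla_{\eta_j}f_j}=0$ for some $j$, then $R=0$.
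\end{itemize}

To see this, integrate $R$ against the derivative $P/D_j^2$. Statement ($*$) applies to $R=w_\beta-w_{\beta'}$ and to $R=\ip{x}{\nabla w_\beta}$, for all $\beta,\beta'\in\Omega$.

\medskip
\emph{Existence.} Along a minimizing sequence for $\ell$ on $\Omega$, the coefficients of $\theta$ are bounded. So are those of $\phi$, because $f$ is bounded below and $\av{|\phi|^2}\le\max|\theta|^2\av{w_\beta}$. Pass to a limit $(\phi,\theta)$. Then $\theta$ has no zeros in the open disc, and Fatou's lemma gives $\av{f|\phi/\theta|^2}\le\inf_\Omega\ell$. Since this is finite, any zeros of $\theta$ on the circle cancel against $\phi$. Cancelling them gives a minimizer in $\Omega$.

\medskip
\emph{Minimizers are identifiable.} Let $\beta$ be any minimizer. Its polynomial $\phi$ is the Yule--Walker polynomial of the positive density $f/|\theta|^2$, so it has no zeros in the closed disc. We claim that $\phi$ and $\theta$ are coprime and that one of them has full degree. This is trivial if $p=0$ or $q=0$.

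Otherwise, suppose that $\chi_\beta$ has a representation of orders $(p-1,q-1)$. Then $\chi_\beta\cdot(1+\eps z/(1-cz))$ belongs to the model for all real $\eps$ and all $c\in(-1,1)$. Differentiating the loss at $\eps=0$ gives
\[
\sum_{r\ge1}c^{r-1}\av{fw_\beta\cos r\omega}=0\qquad\text{for all }c\in(-1,1).
\]
So the even function $fw_\beta$ is constant. Then $f$, as a rational function of $\cos\omega$ in lowest terms, has a denominator of degree at most $p-1$. But its denominator is $\prod_jD_j$, of degree $Kp$. This contradiction proves the claim.

Since $w_\beta$ determines the zero-free function $\chi_\beta$ with $\chi_\beta(0)=1$, minimizers with the same $w_\beta$ coincide. We also have, at any minimizer,
\begin{equation}\label{eq:ident}
\ip{x}{\nabla w_\beta}\equiv0\quad\Longrightarrow\quad x=0 .
\end{equation}
Indeed, let $\dot\phi,\dot\theta$ be the increments corresponding to $x$. The function $\dot\phi/\phi-\dot\theta/\theta$ is holomorphic on the closed disc, has zero real part on the circle, and vanishes at the origin. So it is zero. By coprimality $(\dot\phi,\dot\theta)$ is a polynomial multiple of $(\phi,\theta)$. The multiplier is constant because one degree is full, and it vanishes at the origin.

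\medskip
\emph{Uniqueness and nondegeneracy.} Let $\ell_*(\eta)=\min_\Omega\ell$. Locally in $\eta$ we have $c\le f\le C$, so comparison with $\beta=0$ shows that minimizers satisfy $\av{w_\beta}\le C/c$. Thus $\ell_*$ is locally an infimum of functions of $\eta$ with uniformly bounded Hessians. It is therefore concave after subtracting a quadratic. By Alexandrov's theorem, it has a second order Taylor expansion at almost every $\eta$. Fix such an $\eta$.

The function $\ell(\beta;\eta)-\ell_*(\eta)$ is nonnegative and vanishes at each minimizer. So each minimizer satisfies $\av{w_\beta\nabla_\eta f}=\nabla\ell_*(\eta)$. By ($*$), all minimizers have the same $w_\beta$, and hence there is only one, $\bar\beta$.

Let $J_j$ be the Jacobian of $\pi_j\nabla_\beta\ell_j$ with respect to $\eta_j$, with $\beta=\bar\beta$ held fixed. If $x^\top J_j=0$, then ($*$) and \eqref{eq:ident} give $x=0$. So each $J_j$ maps onto $\RR^d$. The second order term of $\ell-\ell_*$ at $(\bar\beta,\eta)$ is a positive semidefinite quadratic form, with $\beta$-block $H$ and mixed blocks $J_j$. Thus $x^\top Hx=0$ implies $x^\top J_j=0$, and so $x=0$. Hence $H$ is positive definite. The $V_j$ are positive definite by \eqref{eq:ident}, which completes (A4).

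\medskip
\emph{The scores.} Let $\mathcal N$ be the set of pairs $(\beta,\eta)$ at which $\nabla_\beta\ell=0$, the Hessian in $\beta$ is invertible, and every $J_j$ is onto. It is a smooth manifold on which $\eta$ is a local coordinate. We have shown that it contains $(\bar\beta,\eta)$ for almost every $\eta$. Consider the map
\[
(\beta,\eta)\mapsto\bigl(\pi_j\nabla_\beta\ell_j(\beta)\bigr)_{j\le K}\quad\text{from }\mathcal N\text{ to }\quad\mathcal G=\Bigl\{(G_1,\dots,G_K)\in(\RR^d)^K:\sum_jG_j=0\Bigr\}.
\]
Given $\dot G\in\mathcal G$, choose $\dot\eta_j$ with $J_j\dot\eta_j=\dot G_j$. Then $\sum_jJ_j\dot\eta_j=0$, so $(0,\dot\eta)$ is tangent to $\mathcal N$, and its image is $\dot G$. The map is therefore a submersion. The preimage of a null set is null in $\mathcal N$, and so is its projection to $\eta$.

Almost every point of $\mathcal G$ has all $G_j\ne0$, which completes (A2). If $K=2$, the two vectors point in opposite directions. If $K\ge3$ and $d\ge2$, any two of them vary freely in $\mathcal G$, so they are linearly independent almost everywhere. This proves (A3). \qed

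\end{document}
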